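\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{bm}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\tn[1]{\lvert#1\rvert_{\mathbb{T}}}
\newcommand{\ee}{\mathsf{e}}

\begin{document}
\title{Lower bounds on random sub-array designs for well-conditioned ESPRIT with closely located pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalra and Lee showed that $O(S\ln S)$ independently sampled doublets make the steering matrix of ESPRIT well conditioned for any fixed set of $S$ pulses, however small their separation $\Delta$. We ask whether a better design can remove the logarithm. We allow any probability distribution over sub-arrays on the integer grid, of any aperture, that does not depend on the pulse locations, and we require a bounded condition number. First, failure probability $\eta$ with $S\Delta\le\eta\le 1/4$ requires order $S\ln(1/\eta)$ doublets. Hence, for $\Delta\le S^{-2}$, the design of Kalra and Lee is optimal up to a constant at the confidence level of their theorem. Second, for $\Delta\le S^{-3}$, even a success probability of one percent requires $S(\ln S)^{1/4-o(1)}$ doublets. The hard configuration is the union of a random high-dimensional progression and an arithmetic Kakeya set, and the analysis uses a quantitative Freiman--Ruzsa theorem. The results bound the sensitivity of ESPRIT to worst-case perturbations from below. They are not lower bounds on the location error under Gaussian noise.
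\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} study how many Fourier measurements are needed to locate $S$ copies of an unknown pulse $g$ from the snapshots
\begin{equation}
y_l(t)=\sum_{i=1}^S x_{i,l}\,g(t-\tau_i),\qquad l=1,\dots,L.
\end{equation}
Time is scaled so that the configuration $\mathcal T=\{\tau_1,\dots,\tau_S\}$ lies in $[0,1)$. We call $\mathcal T$ $\Delta$-separated if its points are at least $\Delta$ apart modulo one. In array processing each measured frequency is a receiver, so their number is the cost of the system.

ESPRIT \cite{roy1989} handles an unknown pulse by measuring at pairs of nearby frequencies, called doublets \cite{bresler1989}. On a uniform array, a well-conditioned steering matrix requires about $1/\Delta$ receivers in the worst case \cite{moitra2015}. Kalra and Lee \cite{kalra2023} removed this dependence on $\Delta$ by keeping each doublet of a long array independently at random. If the expected number $M$ of doublets satisfies $M\gtrsim S\ln M$, then for each fixed configuration their steering matrix has a bounded condition number, except with probability about $1/M$.

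For independent sampling the logarithm is explained by coupon collecting: $S$ equally spaced pulses require a frequency in every residue class modulo $S$. This explanation says nothing about other designs. An arithmetic progression with a random prime step covers all the classes with $S$ terms, and one can form unions and sums of such progressions with random sets. It is therefore natural to hope that some structured random design works with $O(S)$ doublets. We show that none does when $\Delta$ is small.

\smallskip
\noindent\textbf{Contributions: }
We prove two lower bounds for all designs on the integer grid that do not depend on the locations and keep the condition number bounded.

The first concerns high confidence. If the failure probability satisfies $S\Delta\le\eta\le1/4$, then order $S\ln(1/\eta)$ doublets are necessary (Theorem~\ref{thm:high}). Independent sampling matches this bound whenever $\eta$ is at most a fixed negative power of $S$, which includes the confidence level of \cite{kalra2023}. The order is unchanged if real frequencies are allowed and the pulses are confined to half of the interval (Theorem~\ref{thm:real}).

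The second concerns low confidence and is the harder result. We construct a random $S^{-3}$-separated configuration whose steering matrix, on \emph{any} given set of $S$ integer frequencies, has squared norm at least $S(\ln S)^{1/4-o(1)}$ with probability $1-o(1)$ (Theorem~\ref{thm:low}). Thus, for $\Delta\le S^{-3}$, every design with $O(S)$ doublets is ill conditioned on some fixed configuration with probability tending to one. We do not know whether the exponent $1/4$ is optimal.

\smallskip
\noindent\textbf{Related Work: }
When the locations are known in advance, the solution of the Kadison--Singer problem allows one to select $O(S)$ well-conditioned rows \cite{nitzan2016}. When arbitrary linear measurements are allowed, order $S+\ln(1/\eta)$ of them are necessary and sufficient to embed an unknown subspace \cite{nelson2014}. Theorem~\ref{thm:high} shows that this sum becomes a product for Fourier measurements.

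The closest positive result is due to Kapralov \cite{kapralov2017}. He notes the coupon collector bound for independent sampling, and constructs a pattern of $O(S)$ samples, independent of the support, from which $S$ on-grid amplitudes can be estimated with constant probability. That guarantee is for a fixed noise vector and does not assert a bounded condition number. Lower bounds for uniform sparse recovery \cite{foucart2010} and for the restricted isometry property \cite{bandeira2018,blasiok2019} choose the bad support after the rows are drawn, so they do not apply to a fixed configuration. We are not aware of an earlier superlinear bound for a fixed configuration that holds for every sampling distribution.

The proof of Theorem~\ref{thm:low} borrows several ideas. The Kakeya set is that of Green and Ruzsa \cite{green2019}. Bakshi et al.\ \cite{bakshi2026} used arithmetic Kakeya sets for lower bounds on linear hashing, which is analogous to the case where the sub-array is one random progression. The principle that small additive energy makes random dilates behave like independent points appears, for pair correlations, in \cite{aistleitner2017}. Our sum over integer relations is modeled on mean value computations for random lattices \cite{rogers1955}, and our test polynomial is of the type used by Yudin \cite{yudin1989}. The structure theorem that we apply is due to Raghavan \cite{raghavan2025}, who improved the bounds of Sanders and Konyagin \cite{sanders2013}.

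\smallskip
\noindent\textbf{Notation: }
We write $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\mathbb T=\mathbb R/\mathbb Z$, and $\tn{x}$ is the distance from $x$ to the nearest integer. For a matrix $\bm A$ with $S$ columns, $\norm{\bm A}$ is its spectral norm, $\sigma_S(\bm A)$ is its $S$th singular value, and $\kappa(\bm A)=\norm{\bm A}/\sigma_S(\bm A)$. If the rank is less than $S$, then $\kappa(\bm A)=\infty$. We put $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ and $\gtrsim$ are absolute.

\smallskip
\noindent\textbf{Organization: }
Section~\ref{sec:pert} relates the condition number to ESPRIT and defines the design problem. Sections~\ref{sec:high} and~\ref{sec:low} treat high and low confidence. Section~\ref{sec:concl} lists what remains open. Proofs are in the Appendix.

\section{Perturbation analysis and the design problem}
\label{sec:pert}
The first sub-array is a finite set $\Omega_1\subset\mathbb Z$, and the second is $\Omega_2=\Omega_1+\frac12$.\footnote{This is the half-step shift in the error bound of \cite[Theorem~IV.1]{kalra2023}. Our lower bounds on $\kappa(\bm\Phi_1)$ do not depend on the shift.} The steering matrix of the first sub-array is
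\[
(\bm\Phi_1)_{\omega,i}=\ee(-\omega\tau_i),\qquad \omega\in\Omega_1,\ i\in[S].
\]
That of the second is $\bm\Phi_1\bm D$, where $\bm D=\mathrm{diag}(\ee(-\tau_i/2))$. Stacking the two gives $\bm\Phi$. The noiseless data are $\bm Y=\bm G\bm\Phi\bm X$, where the diagonal matrix $\bm G$ holds the Fourier transform of $g$ and $\bm X$ holds the amplitudes. ESPRIT splits a basis $\widehat{\bm U}$ of the estimated signal subspace into blocks $\widehat{\bm U}_1,\widehat{\bm U}_2$. For each eigenvalue $\mu$ of $\widehat{\bm U}_1^\dagger\widehat{\bm U}_2$, it returns the location $-\arg(\mu)/\pi$ modulo two.

The number $\kappa(\bm\Phi_1)$ limits the perturbation bound of \cite{kalra2023} even when $\bm G=\bm I$. Write $\bm\Phi=\bm U\bm R$, where $\bm U$ has orthonormal columns and first block $\bm U_1$. Then $\bm\Phi_1=\bm U_1\bm R$, so
\[
\kappa(\bm\Phi_1)\le\kappa(\bm\Phi)/\sigma_S(\bm U_1).
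\]
The right-hand side multiplies both the noise term and the model error term in \cite[Proposition~II.1]{kalra2023}. The following elementary proposition shows that $\kappa(\bm\Phi_1)$ also describes the algorithm itself.

\begin{proposition}
\label{prop:cond}
Let $\bm G=\bm I$, $L=S$, $\bm X=\bm I$, and $\kappa=\kappa(\bm\Phi_1)<\infty$. Apply ESPRIT to the column space of $\bm Y+\bm Z$, and put $\delta=\norm{\bm Z}/\norm{\bm Y}$.
\begin{enumerate}
\item If $\kappa\delta\le1/10$, then every returned location is within $2\kappa\delta$ of a true location, modulo two.
\item For every $\tau_*\in[0,1)$ there is a $\bm Z$ with $\delta\le2/\kappa$ for which ESPRIT returns $\tau_*$.
\end{enumerate}
\end{proposition}

In particular, if $\mathcal T\subset[0,\frac12]$, then the choice $\tau_*=3/4$ produces an error of at least $1/4\ge\kappa\delta/8$.

A \emph{design of size $M$} is a random nonempty set $\Omega_1\subset\mathbb Z$ with $|\Omega_1|\le M$. Its law may depend on $S$ and $\Delta$, but not on $\mathcal T$. Its aperture is unrestricted. For $K\ge1$, let $M_\star(S,\Delta,K,\eta)$ be the least size of a design such that
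\begin{equation}
\label{eq:goal}
\mathbb P\big(\kappa(\bm\Phi_1)>K\big)\le\eta
\end{equation}
for every fixed $\Delta$-separated configuration of $S$ points. The design of \cite{kalra2023} gives, for all $\Delta$ and $\eta\in(0,1)$,
\begin{equation}
\label{eq:upper}
M_\star(S,\Delta,3,\eta)\le\lceil24S\ln(3S/\eta)\rceil .
\end{equation}
We recall the argument in the Appendix. Since each column of $\bm\Phi_1$ has squared norm $|\Omega_1|$, we always have
\begin{equation}
\label{eq:col}
\sigma_S^2(\bm\Phi_1)\le|\Omega_1|\le\norm{\bm\Phi_1}^2 .
\end{equation}
A design therefore fails if either the smallest singular value is too small or the largest is too large. The next two sections use these possibilities in turn.

\section{Designs with high success probability}
\label{sec:high}
We begin with the regime of \cite{kalra2023}, in which the failure probability tends to zero polynomially in $S$.

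\begin{theorem}
\label{thm:high}
If $S\ge2$, $K\ge1$, and $S\Delta\le\eta<1/3$, then
\begin{equation}
\label{eq:high}
M_\star(S,\Delta,K,\eta)\ge\Big\lfloor\frac S2\Big\rfloor\frac{\ln(1/(3\eta))}{\ln(5K)} .
\end{equation}
\end{theorem}

The hard configuration consists of two equally spaced combs with a random offset. Some residue class contains only about $2M/S$ frequencies. With probability exponentially small in $M/S$, and no smaller, the offset is almost invisible at all of them. Combining \eqref{eq:upper} and \eqref{eq:high} determines the optimal order.

\begin{corollary}
\label{cor:sharp}
Fix $K\ge3$ and $a>0$. For sufficiently large $S$ and $S\Delta\le\eta\le S^{-a}$, the ratio of $M_\star(S,\Delta,K,\eta)$ to $S\ln(1/\eta)$ lies between two positive constants depending only on $K$ and $a$.
\end{corollary}

The failure probability in \cite[Theorem~IV.1]{kalra2023} is at most $2/S$ for large $S$. Hence, when $\Delta\le S^{-2}$, no design attains the same conditioning at the same confidence with $o(S\ln S)$ doublets. Some restriction on $\Delta$ is needed, since a uniform array of size $O(1/\Delta)$ never fails.

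Combs exploit exact periodicity and fill the whole interval. One might try to avoid them by moving the receivers off the grid or by imposing a guard interval. Neither changes the order.

\begin{theorem}
\label{thm:real}
Let $K\ge1$, $t=\lceil2\log_2(13K)\rceil$, $S\ge2t$, and $S\Delta\le\eta<1/6$. Suppose that a random nonempty set $\Omega_1\subset\mathbb R$ with $|\Omega_1|\le M$ satisfies \eqref{eq:goal} for every $\Delta$-separated configuration of $S$ points in $[0,\frac12]$. Then
\[
M\ge\Big\lfloor\frac S2\Big\rfloor\frac{\log_2(1/(6\eta))}{8t^2}.
\]
\end{theorem}

\section{Designs with low success probability}
\label{sec:low}
For constant $\eta$, the bounds of Section~\ref{sec:high} are only linear in $S$. They leave open a design of size $O(S)$ that works on most draws. The next theorem rules this out. Define
\[
h(S)=\frac{(\ln S)^{1/4}}{(\ln\ln S)^{5/4}} .
\]

\begin{theorem}
\label{thm:low}
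There are absolute constants $c,S_0>0$ with the following property. For each $S\ge S_0$ there is a random $S^{-3}$-separated configuration of $S$ points in $[0,\frac12)$ such that every fixed finite $\Omega_1\subset\mathbb Z$ with $|\Omega_1|\ge S$ satisfies
\begin{equation}
\label{eq:norm}
\mathbb P\big(\norm{\bm\Phi_1}^2\ge c\,S\,h(S)\big)\ge1-e^{-(\ln S)^{1/3}} .
\end{equation}
Consequently, if $\Delta\le S^{-3}$, then for every design of size $M$ there is a fixed $\Delta$-separated configuration in $[0,\frac12)$ for which
\[
\kappa^2(\bm\Phi_1)\ge c\,S\,h(S)/M
\]
with probability at least $1-e^{-(\ln S)^{1/3}}$. In particular, for such $\Delta$ and all $\eta\le0.99$,
\begin{equation}
\label{eq:low}
M_\star(S,\Delta,K,\eta)\ge c\,S\,h(S)/K^2 .
\end{equation}
\end{theorem}

The proof divides sub-arrays according to their additive energy, the number of solutions of $\omega_1+\omega_2=\omega_3+\omega_4$. When the energy is small, pulses on a random progression of dimension about $h(S)$ make about $h(S)$ \emph{rows} nearly parallel. When the energy is large, a sizable part of the sub-array has many approximate periods. A Kakeya set contains a long progression along one of them, and this makes many \emph{columns} strongly correlated on that part. Giving about half of the pulses to each construction handles every sub-array.

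By Proposition~\ref{prop:cond}, the theorem has a direct consequence for ESPRIT with $M=O(S)$ and $\Delta\le S^{-3}$. For some fixed configuration, with probability $1-o(1)$, either $\bm\Phi_1$ is rank deficient or a perturbation of relative size $o(1)$ causes a location error of at least $1/4$.

\begin{remark}
Reweighting the receivers does not restore a linear size. Fix $K$, and let the design also multiply row $\omega$ by $\sqrt{w(\omega)}$, where $\sum w(\omega)=1$. The columns then have unit norm. A condition number at most $K$ forces the norm to be at most $K$, and hence $w(\omega)\le K^2/S$. The rows with $w(\omega)\ge1/(2M)$ carry at least half of the weight, so there are at least $S'=\lfloor S/(2K^2)\rfloor$ of them. Apply \eqref{eq:norm} to these rows with $S'$ in place of $S$, and pad the configuration to $S$ points. For large $S$, $\Delta\le S^{-3}$, and $\eta\le0.99$, this gives $M\gtrsim S\,h(S)/K^4$.
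\end{remark}

\begin{remark}
The exponent $1/4$ uses the preprint \cite{raghavan2025}. With the earlier bound of \cite{sanders2013}, the parameter $r$ in the proof becomes $k^{6+o(1)}$. The same argument then gives \eqref{eq:low} with $(\ln S)^{1/12-o(1)}$ in place of $h(S)$.
\end{remark}

\section{Conclusion and Discussions}
\label{sec:concl}
For $\Delta\le S^{-2}$, independently sampled doublets attain a bounded condition number with the optimal order of receivers at the confidence level of \cite{kalra2023}. For $\Delta\le S^{-3}$ and integer frequencies, a power of the logarithm remains necessary even when the design may fail on most draws.

Three questions remain open. First, at constant confidence the optimal size lies between $S(\ln S)^{1/4-o(1)}$ and $O(S\ln S)$, and we have not determined the exponent. Second, Theorems~\ref{thm:high} and~\ref{thm:real} make the smallest singular value small, whereas Theorem~\ref{thm:low} makes the largest one large. We have not excluded a design of size $O(S)$ with $\sigma_S^2(\bm\Phi_1)\gtrsim S$ at constant confidence. Third, the perturbation in Proposition~\ref{prop:cond} is adversarial. Under Gaussian noise, accurate localization may be possible with an ill-conditioned steering matrix, and our results do not decide this.

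\appendix
\subsection{Proof of Proposition~\ref{prop:cond}}
Write $\widehat{\bm Y}_1=\bm\Phi_1+\bm Z_1$ and $\widehat{\bm Y}_2=\bm\Phi_1\bm D+\bm Z_2$. If $\widehat{\bm Y}_1$ has full column rank, then $\widehat{\bm U}_1^\dagger\widehat{\bm U}_2$ is similar to
\begin{equation}
\label{eq:sim}
\widehat{\bm Y}_1^\dagger\widehat{\bm Y}_2=\bm D+\widehat{\bm Y}_1^\dagger(\bm Z_2-\bm Z_1\bm D).
\end{equation}
Put $\sigma=\sigma_S(\bm\Phi_1)$, and note that $\norm{\bm\Phi_1}\le\norm{\bm Y}\le\sqrt2\norm{\bm\Phi_1}$.

For the first claim, $\norm{\bm Z}\le\sqrt2\kappa\delta\sigma\le\sigma/7$. Thus $\widehat{\bm Y}_1$ has full column rank, and the last term of \eqref{eq:sim} has norm at most $2\norm{\bm Z}/(\sigma-\norm{\bm Z})\le4\kappa\delta$. By the Bauer--Fike theorem \cite{bauer1960}, each eigenvalue is within $4\kappa\delta$ of a diagonal entry of $\bm D$. Their arguments differ by at most $\arcsin(4\kappa\delta)\le2\pi\kappa\delta$.

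For the second claim, take $\bm Z=\bm 0$ if $\tau_*\in\mathcal T$. Otherwise let $\mu=\ee(-\tau_*/2)$, let $\bm v$ be a unit vector with $\norm{\bm\Phi_1\bm v}=\sigma$, and put $\bm x=(\bm D-\mu\bm I)^{-1}\bm v$. Then $\norm{\bm x}\ge1/2$. Choose
\[
\bm Z_1=\bm 0,\qquad\bm Z_2=-\bm\Phi_1\bm v\bm x^{\mathsf H}/\norm{\bm x}^2 .
\]
We have $\norm{\bm Z}\le2\sigma$, so $\delta\le2/\kappa$. The matrix \eqref{eq:sim} maps $\bm x$ to $\bm D\bm x-\bm v=\mu\bm x$. Hence ESPRIT returns $\tau_*$.

\subsection{Proof of \eqref{eq:upper}}
Let $N\ge\max(M,3/\Delta+3)$ be an integer. The Gram matrix of the uniform array $\{0,\dots,N-1\}$ has its eigenvalues in $[N-1/\Delta-1,N+1/\Delta-1]\subset[2N/3,4N/3]$ \cite{moitra2015}. Keep each frequency independently with probability $M/(2N)$. The expected Gram matrix has its eigenvalues in $[M/3,2M/3]$, and each row has squared norm $S$. By the matrix Chernoff inequality \cite{tropp2012}, the sampled Gram matrix has its eigenvalues in $[M/6,4M/3]$, except with probability $2Se^{-M/(24S)}$. In that case $\kappa^2(\bm\Phi_1)\le8$. More than $M$ frequencies are kept with probability at most $e^{-M/6}$. If the set is too large or empty, replace it by $\{0\}$. The total failure probability is at most $3Se^{-M/(24S)}$, which gives \eqref{eq:upper}.

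\subsection{Proof of Theorem~\ref{thm:high}}
We use the measure form of Dirichlet's approximation theorem.

\begin{lemma}
\label{lem:dir}
Let $\omega_1,\dots,\omega_k\in\mathbb R$ and $0<\epsilon\le1$, and let $\beta$ be uniform on an interval $[0,b]$. With probability at least $\epsilon^k$, we have $\tn{\beta\omega_i}\le\epsilon$ for all $i\in[k]$.
\end{lemma}
\begin{IEEEproof}
For $x\in\mathbb T^k$, let $J_x$ be the compact set of $\beta\in[0,b]$ with $\tn{\beta\omega_i-x_i}\le\epsilon/2$ for all $i$. The average measure of $J_x$ is $\epsilon^kb$. Choose $x$ for which the measure is at least this large. The set $J_x-\min J_x$ lies in $[0,b]$, and all its points have the required property.
\end{IEEEproof}

Consider a design of size $M$ satisfying \eqref{eq:goal}. Put $q=\lfloor S/2\rfloor$ and $\epsilon=(3\eta)^{q/M}$. For $\beta$ uniform on $[0,1/q]$, place pulses at
\[
a/q\quad\text{and}\quad a/q+\beta,\qquad a=0,\dots,q-1.
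\]
If $S$ is odd, add the midpoint of the longer of $[0,\beta]$ and $[\beta,1/q]$. This point is at least $1/(4q)>\Delta$ from the others. The configuration is $\Delta$-separated except with probability $2q\Delta\le\eta$.

Fix $\Omega_1$ with $m\le M$ elements. Some residue class $r$ modulo $q$ contains at most $m/q$ of them. By Lemma~\ref{lem:dir}, with probability at least $\epsilon^{M/q}=3\eta$, all these elements satisfy $\tn{\beta\omega}\le\epsilon$. Let $\bm v$ have entry $\ee(ar/q)$ at $a/q$, entry $-\ee(ar/q)$ at $a/q+\beta$, and entry zero at the extra point. Then $\norm{\bm v}^2=2q$ and
\[
(\bm\Phi_1\bm v)_\omega=
\begin{cases}
q\,(1-\ee(-\beta\omega)),&\omega\equiv r\pmod q,\\
0,&\text{otherwise}.
\end{cases}
\]
On the event above, $\sigma_S^2(\bm\Phi_1)\le2\pi^2\epsilon^2m$. By \eqref{eq:col}, $\kappa(\bm\Phi_1)>1/(5\epsilon)$.

Thus, for every $\Omega_1$, the configuration is separated and $\kappa(\bm\Phi_1)>1/(5\epsilon)$ with probability at least $2\eta$. By Fubini's theorem, there is a fixed separated configuration for which this inequality has probability at least $2\eta$ over the design. Condition \eqref{eq:goal} then forces $K>1/(5\epsilon)$, which rearranges to \eqref{eq:high}.

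\subsection{Proof of Theorem~\ref{thm:real}}
Put $q=\lfloor S/2\rfloor$. For $\beta$ uniform on $[0,\frac14]$, place pulses at $a\Delta$ and $a\Delta+\beta$ for $0\le a<q$, and also at $q\Delta$ if $S$ is odd. All points lie in $[0,\frac12]$. They are $\Delta$-separated when $\beta\ge S\Delta$, which fails with probability at most $4\eta$.

A concentrated polynomial now plays the role of the residue class. Let $n=\lfloor q/t\rfloor\ge q/(2t)$ and
\[
p(x)=\Big(\frac1n\sum_{a=0}^{n-1}\ee(-ax)\Big)^t=\sum_{a=0}^{q-1}p_a\ee(-ax).
\]
Since $\sum p_a=1$, we have $\sum p_a^2\ge1/q$. Also, $|p(x)|\le\min\{1,(2n\tn{x})^{-t}\}$.

Fix $\Omega_1$ with $m\le M$ elements. For $x\in\mathbb T$, call $\omega\in\Omega_1$ \emph{near} if $\tn{\Delta\omega-x}\le1/n$. Let $k(x)$ count the near frequencies, and let $R(x)$ be the sum of $|p(\Delta\omega-x)|^2$ over the others. Then $\int k\le2m/n$ and
\[
\int R\le2m\int_{1/n}^\infty(2ny)^{-2t}\,dy\le\frac{2m}{4^tn}.
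\]
We may therefore fix $x$ with $k(x)+4^tR(x)\le4m/n\le8tm/q$.

By Lemma~\ref{lem:dir}, with probability at least $2^{-8t^2M/q}$, all near frequencies satisfy $\tn{\beta\omega}\le2^{-t}$. Let $\bm v$ have entry $p_a\ee(ax)$ at $a\Delta$, entry $-p_a\ee(ax)$ at $a\Delta+\beta$, and entry zero at the extra point. Then $\norm{\bm v}^2\ge2/q$ and
\[
(\bm\Phi_1\bm v)_\omega=p(\Delta\omega-x)\,(1-\ee(-\beta\omega)).
\]
On the event above,
\[
\norm{\bm\Phi_1\bm v}^2\le4\pi^24^{-t}k(x)+4R(x)\le32\pi^2t\,4^{-t}m/q .
\]
By \eqref{eq:col}, $\kappa(\bm\Phi_1)\ge2^t/(4\pi\sqrt t)>2^{t/2}/13\ge K$.

If $2^{-8t^2M/q}\ge6\eta$, then Fubini's theorem gives a fixed separated configuration with failure probability at least $2\eta$. This contradicts \eqref{eq:goal} and proves the theorem.

\subsection{Proof of Theorem~\ref{thm:low}}
Deleting rows or columns cannot increase the spectral norm. It therefore suffices to prove \eqref{eq:norm} for a set $\Omega\subset\mathbb Z$ of exactly $S$ frequencies. Throughout, $S$ is sufficiently large. We set
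\begin{gather*}
k=\lfloor c_0h(S)\rfloor,\qquad\epsilon=k^{-40k^2},\\
j=2k+2,\qquad n=\lfloor(S/2)^{1/j}\rfloor,
\end{gather*}
where the absolute constant $c_0>0$ is chosen in the proof of Lemma~\ref{lem:large}. Since $n/j\to\infty$, we have $S/4\le n^j\le S/2$. Let $f(\theta)=\sum_{\omega\in\Omega}\ee(\omega\theta)$. The additive energy of $\Omega$ is
\[
E(\Omega)=\int_{\mathbb T}|f(\theta)|^4\,d\theta .
\]
We treat the cases $E(\Omega)\le\epsilon S^3$ and $E(\Omega)>\epsilon S^3$ in two lemmas and then combine them. We use three known results.

\smallskip
\noindent(F1) \emph{Lattice points} \cite{henk2002}. If an origin-symmetric convex body has successive minima $\lambda_1,\dots,\lambda_\rho$ with respect to a full-rank lattice in $\mathbb R^\rho$, then it contains at most $2^{\rho-1}\prod_i\lfloor2/\lambda_i+1\rfloor$ lattice points.

\smallskip
\noindent(F2) \emph{Balog--Szemer\'edi--Gowers} \cite[Section~2.5]{tao2006}. There is an absolute constant $C$ such that if $E(\Omega)\ge\epsilon|\Omega|^3$ and $0<\epsilon\le1/2$, then some $A\subset\Omega$ satisfies $|A|\ge\epsilon^C|\Omega|$ and $|A+A|\le\epsilon^{-C}|A|$.

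\smallskip
\noindent(F3) \emph{Freiman--Ruzsa} \cite[Theorem~1.4]{raghavan2025}. A convex progression of dimension $d$ in $\mathbb Z$ is a set $P=\xi(V\cap\mathbb Z^d)$, where $V\subset\mathbb R^d$ is an origin-symmetric convex body and $\xi:\mathbb Z^d\to\mathbb Z$ is a homomorphism. If a finite set $A\subset\mathbb Z$ satisfies $|A+A|\le\lambda|A|$, then it is covered by at most $e^{u}$ translates of a convex progression of dimension at most $u$ and size at most $e^u|A|$, where $u=O(\ln(3\lambda)\ln\ln(3\lambda))$.

\begin{lemma}
\label{lem:small}
Suppose that $E(\Omega)\le\epsilon S^3$, and let $\alpha$ be uniform on $\mathbb T^j$. With probability at least $1-k^{-k^2}$, the matrix
\[
\bm\Psi=\big(\ee(-\omega\,b\cdot\alpha)\big)_{\omega\in\Omega,\ b\in[n]^j}
\]
satisfies $\norm{\bm\Psi}^2\ge kS/16$.
\end{lemma}

\begin{IEEEproof}
We find $k+1$ nearly equal rows by the second moment method.

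\emph{Step 1: a polynomial that detects such rows.}
Let $H=10njk$ and
\[
\phi(x)=\frac2{H+1}\Big|\sum_{a=1}^H\sin\Big(\frac{\pi a}{H+1}\Big)\ee(ax)\Big|^2 .
\]
This nonnegative trigonometric polynomial has degree $H-1$, mean one, and first Fourier coefficient $\cos(\pi/(H+1))$. Hence $\int\phi(x)\sin^2(\pi x)\,dx\le3/H^2$. For $x\in\mathbb T^{j\times k}$, define
\[
F(x)=\Big(1-\frac{H^2}{6jk}\sum_{i,a}\sin^2(\pi x_{ia})\Big)\prod_{i,a}\phi(x_{ia}).
\]
The polynomial $F$ has degree at most $H$ in each variable, and its mean $F_0$ is at least $1/2$. Since $\int|F|\le3/2$, all its Fourier coefficients have modulus at most $3/2$.

Let $\mathcal W$ be the set of tuples $w=(\omega_0,\dots,\omega_k)$ of distinct elements of $\Omega$. Then $|\mathcal W|\ge S^{k+1}/2$. Put
\[
W(\alpha)=\sum_{w\in\mathcal W}F\Big(\big(\alpha_i(\omega_a-\omega_0)\big)_{i\in[j],\,a\in[k]}\Big).
\]
Suppose that $W(\alpha)>0$. Then, for some $w$, the numbers $x_{ia}=\alpha_i(\omega_a-\omega_0)$ satisfy $\sum_{i,a}\sin^2(\pi x_{ia})<6jk/H^2$. For every $a\in[k]$ and $b\in[n]^j$,
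\begin{align*}
|\ee((\omega_a-\omega_0)\,b\cdot\alpha)-1|
&\le2n\sum_{i}|\sin(\pi x_{ia})|\\
&\le2nj\sqrt{6k}/H\le1/2 .
\end{align*}
Take $v_b=\ee(\omega_0\,b\cdot\alpha)$. The entries of $\bm\Psi\bm v$ at $\omega_0,\dots,\omega_k$ have modulus at least $n^j/2$, and $\norm{\bm v}^2=n^j$. Thus $\norm{\bm\Psi}^2\ge kn^j/4\ge kS/16$. It remains to bound $\mathbb P(W\le0)$.

\emph{Step 2: the second moment.}
For $w,w'\in\mathcal W$, let $\Lambda(w,w')$ be the lattice of all $(z,z')\in\mathbb Z^k\times\mathbb Z^k$ with
\begin{equation}
\label{eq:rel}
\sum_{a=1}^kz_a(\omega_a-\omega_0)+\sum_{a=1}^kz'_a(\omega'_a-\omega'_0)=0 .
\end{equation}
Let $N(w,w')$ be the number of its points in $[-H,H]^{2k}$.

Expand $F-F_0$ in its Fourier series, square the sum over $w$, and integrate over $\alpha$. A term is indexed by $w,w'$ and a nonzero $j\times2k$ integer matrix with entries in $[-H,H]$. The coordinates of $\alpha$ are independent, so the term vanishes unless all $j$ rows of this matrix belong to $\Lambda(w,w')$. Therefore
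\begin{equation}
\label{eq:var}
\mathbb E\big(W-|\mathcal W|F_0\big)^2\le\frac94\sum_{w,w'}\big(N(w,w')^j-1\big).
\end{equation}

Suppose that the points counted by $N(w,w')$ span a space of dimension $\rho\ge1$. Within that space, choose linearly independent lattice vectors $\zeta_1,\dots,\zeta_\rho$ attaining the successive minima of the cube. They satisfy $\norm{\zeta_s}_\infty\le H$, so (F1) gives
\begin{equation}
\label{eq:henk}
N(w,w')\le\prod_{s=1}^\rho\frac{6H}{\norm{\zeta_s}_\infty}.
\end{equation}

\emph{Step 3: tuples with prescribed relations.}
We claim that any fixed linearly independent $\zeta_1,\dots,\zeta_\rho\in\mathbb Z^{2k}$, with $\rho\ge1$, all belong to $\Lambda(w,w')$ for at most
\begin{equation}
\label{eq:count}
\sqrt\epsilon\,S^{2k+2-\rho}
\end{equation}
pairs $(w,w')\in\mathcal W^2$.

The relations \eqref{eq:rel} form $\rho$ independent linear equations in the $2k+2$ entries of $w$ and $w'$. In any linear combination of them, the coefficients sum to zero over $w$ and, separately, over $w'$. Put the system in reduced row echelon form, with $\rho$ pivot variables and $2k+2-\rho$ free variables. Clear denominators in its first equation, and let $a_1,\dots,a_\nu$ be the nonzero coefficients. This equation involves one pivot and $\nu-1$ free variables.

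The zero-sum property gives $\nu\ge2$. If $\nu=2$, the equation says that two entries of the same tuple are equal, and there are no solutions in $\mathcal W^2$. If $\nu\ge3$, the number of its solutions in $\Omega^\nu$ is
\begin{align*}
\int\prod_{s=1}^\nu f(a_s\theta)\,d\theta
&\le\int|f|^\nu\le S^{\nu-3}\int|f|^3\\
&\le S^{\nu-3}\big(S\,E(\Omega)\big)^{1/2}\le\sqrt\epsilon\,S^{\nu-1}.
\end{align*}
The first inequality uses H\"older's inequality and the fact that multiplication by a nonzero integer preserves the measure on $\mathbb T$. The third uses Cauchy--Schwarz and $\int|f|^2=S$. Each remaining free variable has at most $S$ values, and the remaining pivots are then determined. This proves \eqref{eq:count}.

\emph{Step 4: summing over relations.}
The choice $j=2k+2$ gives
\[
\sum_{\zeta\in\mathbb Z^{2k}\setminus\{0\}}\norm\zeta_\infty^{-j}\le\sum_{y\ge1}(3y)^{2k}y^{-j}\le3^j .
\]
By \eqref{eq:henk} and \eqref{eq:count}, the sum in \eqref{eq:var} is at most
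\[
\sqrt\epsilon\,S^{2k+2}\sum_{\rho=1}^{2k}\Big(\frac{(18H)^j}{S}\Big)^\rho .
\]
Since $n^j\le S$, we have $(18H)^j/S\le(180jk)^j$. Moreover, $|\mathcal W|F_0\ge S^{k+1}/4$. Markov's inequality applied to \eqref{eq:var} now yields
\[
\mathbb P(W\le0)\le72k\,(180jk)^{2jk}\sqrt\epsilon\le k^{19k^2}\sqrt\epsilon=k^{-k^2},
\]
where we used $j\le3k$ and $k\ge540$.
\end{IEEEproof}

\begin{lemma}
\label{lem:large}
If $c_0$ is sufficiently small, there is a set $\mathcal A\subset\{0,\dots,S^2\}$ with $|\mathcal A|\le S/2$, depending only on $S$, with the following property. Whenever $E(\Omega)>\epsilon S^3$, the matrix
\[
\big(\ee(-\omega a/S^3)\big)_{\omega\in\Omega,\ a\in\mathcal A}
\]
has squared norm at least $kS/2$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a subset with slowly growing sumsets.}
Apply (F2) and (F3), and keep a translate containing the most elements. Since $\ln(1/\epsilon)=40k^2\ln k$, there is an absolute constant $C_1\ge1$ such that the following holds with $r=C_1k^2\ln^2k$. Some $\Omega'\subset\Omega$ with $|\Omega'|\ge e^{-r}S$ lies in a translate of a convex progression $P=\xi(V\cap\mathbb Z^{d})$ with $d\le r$ and $|P|\le e^rS$. Define
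\[
\ell=\lceil ke^r\rceil,\quad t=\lceil16\ell^2\ln S\rceil,\quad B=(2t+1)^re^rS .
\]
These numbers depend only on $S$. As $r\ge k\ge\ln\ln S$, both $\ln\ell$ and $\ln(B/S)$ are $O(r^2)$. The definition of $k$ gives
\begin{equation}
\label{eq:r}
r^2\le C_1^2c_0^4\,\frac{\ln S}{\ln\ln S}.
\end{equation}
In particular, $\ell=S^{o(1)}$ and $B=S^{1+o(1)}$.

Let $t\Omega'$ denote the $t$-fold sumset. We claim that $|t\Omega'|\le B$. Choose a maximal subset $\mathcal X$ of $tV\cap\mathbb Z^d$ whose distinct points have differences outside $V$. The sets $x+\frac12V$, $x\in\mathcal X$, are disjoint and lie in $(t+\frac12)V$. Hence $|\mathcal X|\le(2t+1)^d$. By maximality, $tV\cap\mathbb Z^d\subset\mathcal X+(V\cap\mathbb Z^d)$. Applying $\xi$ gives $|t\Omega'|\le|tP|\le(2t+1)^d|P|\le B$.

\emph{Step 2: approximate periods.}
Put
\[
\psi(\theta)=\Big|\frac1{|\Omega'|}\sum_{\omega\in\Omega'}\ee(\omega\theta)\Big|^2,\qquad\chi(\theta)=\sqrt{1-\psi(\theta)}.
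\]
If $\omega,\omega'$ are independent and uniform on $\Omega'$, then
\[
\chi(\theta)^2=\tfrac12\,\mathbb E\,|\ee((\omega-\omega')\theta)-1|^2 .
\]
Thus $\chi$ is even, and Minkowski's inequality gives $\chi(\theta+\theta')\le\chi(\theta)+\chi(\theta')$.

By Parseval's identity, $\int\psi^t$ is the squared $\ell_2$ norm of a probability distribution on $t\Omega'$. It is therefore at least $1/B$. Outside the set
\[
\Theta=\{\theta\in\mathbb T:\chi(\theta)^2\le1/(8\ell^2)\},
\]
we have $\psi^t\le e^{-t/(8\ell^2)}\le S^{-2}$. Since $\psi\le1$, the measure of $\Theta$ is at least $1/B-S^{-2}\ge1/(2B)$.

Let $Q>2B$ be an integer. Two of the $Q$ translates $\Theta+i/S^3$, $0\le i<Q$, must intersect. Hence $s/S^3\in\Theta-\Theta$ for some $s\in[Q-1]$. Subadditivity gives $\chi(is/S^3)\le1/\sqrt2$ for $|i|\le\ell$, that is,
\begin{equation}
\label{eq:period}
\psi(is/S^3)\ge1/2,\qquad|i|\le\ell .
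\end{equation}

\emph{Step 3: a small set with progressions of all these steps.}
The step $s$ depends on $\Omega$, so $\mathcal A$ must contain an $\ell$-term progression with every step in $[Q-1]$. We use the construction of \cite[Section~5]{green2019}. Let $Q=p_1\cdots p_m$ be the first product of initial odd primes that exceeds $2B$. Chebyshev's estimates give $p_m=O(\ln S)$. Hence $Q=O(B\ln S)$, and $S<Q\le p_m^m$ gives $m\gtrsim\ln S/\ln\ln S$.

For $s\in[Q-1]$, let $x_s\in\{0,\dots,Q-1\}$ be congruent to $s^2$ modulo $Q$. Define
\[
\mathcal A=\{x_s+is: s\in[Q-1],\ 0\le i<\ell\}.
\]
This set lies in $[0,\ell Q)$, and $\ell Q\le S^2$. For fixed $i$, completing the square shows that $s^2+is$ takes $(p+1)/2\le2p/3$ values modulo each odd prime $p$. It thus takes at most $(2/3)^mQ$ values modulo $Q$. Each residue has $\ell$ representatives in $[0,\ell Q)$, and there are $\ell$ values of $i$. Therefore
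\[
|\mathcal A|\le\ell^2(2/3)^mQ\le S\,e^{O(r^2)}(2/3)^m .
\]
By \eqref{eq:r} and the lower bound on $m$, a sufficiently small absolute constant $c_0$ makes this at most $S/2$.

\emph{Step 4: the norm.}
Take $s$ as in \eqref{eq:period}. Keep the rows in $\Omega'$ and the $\ell$ columns $x_s+is$, and let $\bm\Gamma$ be the Gram matrix of these columns. Its trace is $\ell|\Omega'|$. By \eqref{eq:period}, each entry has squared modulus at least $|\Omega'|^2/2$. Hence
\[
\norm{\bm\Gamma}\ge\frac{\operatorname{tr}\bm\Gamma^2}{\operatorname{tr}\bm\Gamma}\ge\frac{\ell|\Omega'|}2\ge\frac{kS}2 .
\]
\end{IEEEproof}

We now assemble the configuration. Enlarge $\mathcal A$ within $\{0,\dots,S^2\}$ to exactly $S-n^j$ elements. For $\alpha$ uniform on $\mathbb T^j$, take the points
\[
a/S^3\quad(a\in\mathcal A),\qquad b\cdot\alpha\bmod\tfrac12\quad(b\in[n]^j).
\]
They lie in $[0,\frac12)$, and their law does not depend on $\Omega$.

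The points of the first family are $S^{-3}$-separated. For any pair involving the second family, the difference is uniform modulo $\frac12$. Such a pair is closer than $S^{-3}$ with probability at most $4S^{-3}$. The configuration is therefore $S^{-3}$-separated except with probability $2/S$. On that exceptional event, replace it by any fixed separated configuration in $[0,\frac12)$.

If $E(\Omega)>\epsilon S^3$, then the first family gives $\norm{\bm\Phi_1}^2\ge kS/2$ by Lemma~\ref{lem:large}. If $E(\Omega)\le\epsilon S^3$, split the columns of $\bm\Psi$ according to whether $b\cdot\alpha\bmod1$ lies in $[0,\frac12)$ or in $[\frac12,1)$. One of the two blocks has squared norm at least $\norm{\bm\Psi}^2/2$. Reduction modulo $\frac12$ leaves the first block unchanged and multiplies row $\omega$ of the second by $(-1)^\omega$, so it preserves the norm of each block. By Lemma~\ref{lem:small}, the second family gives $\norm{\bm\Phi_1}^2\ge kS/32$ except with probability $k^{-k^2}$.

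In both cases, the total exceptional probability is at most
\[
2/S+k^{-k^2}\le e^{-(\ln S)^{1/3}}.
\]
This proves \eqref{eq:norm} with $c=c_0/64$.

Finally, consider a design of size $M$. If $|\Omega_1|<S$, then $\kappa(\bm\Phi_1)=\infty$. Otherwise, \eqref{eq:col} gives $\kappa^2(\bm\Phi_1)\ge\norm{\bm\Phi_1}^2/M$. Averaging \eqref{eq:norm} over the design and applying Fubini's theorem produces the required fixed configuration. Since $1-e^{-(\ln S)^{1/3}}>0.99$ for large $S$, \eqref{eq:low} follows.

\end{document}
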